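# Regularized Submodular Maximization in One Random-Order Pass: Exact Quotas and General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of a nonnegative monotone submodular revenue $f$ minus a modular cost $c$ of arbitrary sign, in one pass over a uniformly random stream of known length. Feasible sets have at most $k$ elements. We give an algorithm whose expected utility is at least $(1-1/e-\varepsilon)f(O)-c(O)$ for every feasible set $O$. It applies to every known constraint, and its memory depends only on $k$, $\varepsilon$, and one combinatorial parameter of the constraint. For $p$-matchoids with one oracle per matroid, combined with arbitrary quotas on $\ell$ groups, it holds $2^{O(k^3)}$ elements when $p,\ell,\varepsilon$ are fixed. For down-closed or fixed-size constraints of bounded rank, this guarantee is attainable with bounded memory exactly when exact modular optimization is. For exact group quotas we find three regimes. Every positive constant coefficient of $f(O)$ requires $2^{\Omega(k)}$ stored elements. The coefficient $1-1/e-\varepsilon$ is attained with $2^{O_\varepsilon(k\log k)}$ elements. For large $k$, any constant above $1-1/e$ requires $\Omega(n/k^2)$ elements, where $n$ is the stream length.

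**Key words:** submodular optimization; regularized model; streaming algorithms; random order; exact quotas; memory lower bounds

## 1 Introduction

Regularized submodular maximization asks for a feasible set $S$ with large utility $f(S)-c(S)$, where $f$ is monotone submodular and $c$ is modular. Since the utility may be negative, its two terms are approximated separately. An algorithm is a *bicriteria $(\alpha,\beta)$-approximation* if it always returns a feasible set $S$ and

$$\mathbb E[f(S)-c(S)]\ \ge\ \alpha f(O)-\beta c(O) \tag{1}$$

for every feasible set $O$. The case $\beta=1$ is a *weak $\alpha$-approximation*. Offline, the weak ratio $1-1/e$ is attainable over a matroid up to a small additive error [1, 2].

Gong et al. [3] considered a stream whose elements are divided into groups with upper quotas. They stated a $(1/3-\varepsilon,2/3)$-approximation that uses a buffer of unspecified size, and asked whether the best unregularized guarantees carry over to the regularized problem. Their buffer and reservoir samples come from the fair selection model of Wang et al. [4], in which every quota must be met exactly. This raises two questions. Under which constraints can one pass recover the offline weak ratio? How large must the buffer be?

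We study both questions for uniformly random streams of known length $n$, with feasible sets of size at most $k$.

* **The ratio does not depend on the constraint** (Theorem 2). For any constraint known to the algorithm, one pass gives a weak $(1-1/e-\varepsilon)$-approximation. The memory depends only on $k$, $\varepsilon$, and the *ladder length* of the constraint, defined in Section 3. It is independent of $n$ for matchings, intersections of $p$ matroids, and $p$-matchoids, even with additional lower and upper quotas on a bounded number of groups. In these cases one oracle per matroid suffices. For down-closed constraints and nonnegative costs, we also obtain $(1-e^{-r}-\varepsilon,r)$ for every $r\in(0,1]$.

* **Bounded ladder length is necessary** (Theorem 3). For down-closed or fixed-size constraints and costs of arbitrary sign, it is already needed when $f=0$.

* **Exact quotas force an exponential buffer** (Theorem 4). With one element required from each of $k$ groups and costs in $\{0,1\}$, every constant weak ratio needs $2^{\Omega(k)}$ stored elements. This holds even if $f$ is known and computation is free. For exact quotas our algorithm holds $2^{O_\varepsilon(k\log k)}$ elements.

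Theorem 5 adds that the coefficient $1-e^{-r}$ cannot be improved for large $k$ with $o(n/k^2)$ stored elements.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 analyzes an exchange process that is guided by $O$. Section 5 simulates this process in one pass without knowing $O$. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

**Regularized setting.** Sviridenko et al. [1] treated the sum of a submodular function and a modular function of arbitrary sign. The time-dependent distortion of the revenue that we use is due to Feldman [2] and Harshaw et al. [5]. The offline trade-off $(1-e^{-r},r)$ and its optimality are discussed by Bodek and Feldman [6]. Streaming algorithms for nonnegative costs appear in Refs. [3, 7, 8].

**Streaming setting.** In adversarial order, the optimal unregularized ratio is $1/2$ for a cardinality constraint [9]. For a matroid and near-linear memory, it is $0.3178\ldots$ [10, 11]. With memory exponential in the rank, ratios arbitrarily close to $1/2$ are known for intersections of matroids [12] and for a matroid with fairness constraints [13]. Huang and Ward [14] optimize modular functions exactly over $p$-matchoids by storing representative sets.

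In random order, $1-1/e-\varepsilon$ is attainable for a cardinality constraint of large rank [15, 16], and this is optimal [16, 17]. Buchbinder et al. [18] use near-linear memory and exhaustive postprocessing to obtain about $0.555$ for a matroid, $1/3$ for matchings, and $1/(p+1)$ for $p$-matchoids. Aggarwal [19] showed that, if an intersection of $p$ matroids is accessible only through one common feasibility oracle, then beating $1-e^{-1/p}$ requires memory linear in $n$. Some access to the structure of the constraint is therefore necessary for our result. We know of no published one-pass ratio above $1/2$ with memory independent of $n$ for matchings or for two matroids, even when $c=0$.

**Techniques.** Our process changes one element at a time while a common sampling probability grows. This idea is due to Ganz Rozenman et al. [20]. Buchbinder et al. [18] adapted it to the random windows of Refs. [15, 16]. We add three ingredients:

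* a rule that locks elements of $O$ with probability one;
* a product-shaped feasibility invariant that replaces matroid exchange;
* cost offsets that make the coefficient of $c(O)$ exact.

Enumerating guesses and storing representatives follow Refs. [12, 14]. Our ladders are the semi-ladders of Fabiański et al. [21], who also studied their behavior under positive Boolean combinations. The exponential lower bound uses the matroid construction of Balcan and Harvey [22].

## 3 Preliminary

**(1) Utility**

Let $U$ be a finite universe with a fixed order, which is used to break ties. The revenue $f:2^U\to\mathbb R_{\ge0}$ is monotone and submodular, and $f(u\mid S)=f(S+u)-f(S)$. The cost is $c(S)=\sum_{u\in S}c(u)$, where $c(u)\in\mathbb R$.

We use one standard fact [23]. Suppose a random set $R$ contains a fixed set, and contains each element of another fixed set independently with probability $y$. Then $\mathbb Ef(R)$ is concave in $y$.

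**(2) Constraint**

A constraint is a family $\mathcal F\subseteq2^U$ of sets of size at most $k$. It is *fixed-size* if all its sets have size $k$, and *down-closed* if it is closed under taking subsets. Let $U$ be partitioned into groups $U_1,\dots,U_\ell$. We use two main examples.

* *Exact quotas* require $|S\cap U_g|=k_g$ for all $g$, where $\sum_gk_g=k$.
* A *$p$-matchoid with quotas* is given by loopless matroids on subsets of $U$, with every element in at least one and at most $p$ of them. A set $S$ with $|S|\le k$ is feasible if its restriction to each matroid is independent and the vector $(|S\cap U_g|)_g$ lies in a prescribed set.

The second example includes matchings, common independent sets or common bases of $p$ matroids, and arbitrary lower and upper quotas.

For a family $\mathcal Z\subseteq 2^U$, a *$\mathcal Z$-ladder* is a sequence $u_1,\dots,u_d$ such that, for each $j$, some member of $\mathcal Z$ contains $u_1,\dots,u_{j-1}$ but not $u_j$. Every subsequence of a ladder is a ladder.

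A set $X$ is a *context* if $X+u\in\mathcal F$ for some $u\notin X$. It blocks the elements of

$$B(X)=X\cup\{u\in U: X+u\notin\mathcal F\}.$$

The *ladder length* $d(\mathcal F)$ is the maximum length of a ladder for the family $\{B(X):X\text{ is a context}\}$.

A *box* is a tuple $(T_1,\dots,T_h)$ of disjoint sets of size one or two, such that every choice of one element from each $T_i$ is feasible. The *obstacle* of position $i$ is the union of the sets $B(X)$ over the at most $2^{k-1}$ transversals $X$ of the other positions. The obstacle is disjoint from $T_i$ and contains every other $T_{i'}$. Replacing $T_i$ by any one or two elements outside the obstacle gives another box.

**(3) Problem**

The elements of a set $E\subseteq U$ arrive in uniformly random order, together with their costs. The length $n=|E|$ is known, and $E$ contains a feasible set. In Formula (1), $O$ ranges over the feasible subsets of $E$.

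Memory is the maximum number of elements held at one time. The algorithm may evaluate $f$ on any set of held elements, and it must output held elements. The constraint is known. For matchoids we need only the group and the list of matroids of each arriving element, one independence oracle per matroid, and the allowed quota vectors.

## 4 Guided Exchange

This section studies a process that knows the comparison set $O=\{o_1,\dots,o_h\}$.

### 4.1 Algorithm description

Fix $r\in(0,1]$ and $\varepsilon\in(0,1)$. Let $T$ be the least positive integer with $(1+\ln(1+T))/(1+T)\le\varepsilon$, so that $T=O(\varepsilon^{-1}\log(2/\varepsilon))$. Set

$$N=kT,\qquad \eta=\frac r{N+k},\qquad m_j=(k+j)\eta\quad(0\le j\le N),$$

$$a_N=1,\qquad a_{j-1}=a_j\Big(1-\eta\,\frac{m_j}{m_{j-1}}\Big). \tag{2}$$

Then $m_N=r$. Since $\eta\le1/2$ and $m_j/m_{j-1}\le 2$, every $a_j$ lies in $[0,1]$.

Cut the stream into consecutive windows $E_1,\dots,E_N$, with sizes drawn from the uniform multinomial distribution. The window indices $\tau(u)$ of the elements $u\in E$ are then independent and uniform on $[N]$.

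A *state* $\sigma$ has $k$ slots. Slot $i$ is either empty, written $s_i=\bot$, or holds an element $s_i$ marked *open* or *locked*. Let $R(\sigma,y)$ contain every locked element, and each open element independently with probability $y$. Let $R_{-i}(\sigma,y)$ be the same set with slot $i$ omitted. The distorted value of $u$ for slot $i$ in window $j$ is

$$v_{j,\sigma,i}(u)=a_j\,\mathbb E f\big(u\mid R_{-i}(\sigma,m_j)\big)-c(u). \tag{3}$$

It can be computed exactly with at most $2^k$ value queries, and it does not involve $O$.

The process also receives offsets $b_i\le c(o_i)$ for $i\le h$. Put $C=\sum_{i\le h}(c(o_i)-b_i)\ge0$. In window $j$, write

$$w_i(u)=v_{j,\sigma_{j-1},i}(u)+b_i,\qquad w_i(\bot)=0.$$

> **Algorithm 1: Guided exchange**
>
> Start with the empty state $\sigma_0$. For $j=1,\dots,N$:
>
> 1. Consider the box $T_i=\{o_i,s_i\}\setminus\{\bot\}$, $i\le h$, of the state $\sigma_{j-1}$.
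> 2. A *move* is a pair $(i,u)$ such that slot $i\le h$ is not locked, and either $u=\bot$ or $u\in E_j$ lies outside the obstacle of position $i$. Its *gain* is $w_i(u)-w_i(s_i)$.
> 3. If some gain is positive, choose a move of maximum gain. Break ties by slot and then by element, with $\bot$ first. Set $s_i\leftarrow u$. An inserted element is locked if it equals $o_i$, and is open otherwise.
> 4. Call the resulting state $\sigma_j$.

The sets $T_i$ initially form a box because $O$ is feasible. They remain a box because both $o_i$ and the inserted element lie outside the obstacle.

### 4.2 Analysis

Define the potential

$$\Phi_j(\sigma)=a_j\,\mathbb Ef(R(\sigma,m_j))-\sum_{i:\,s_i\ne\bot}x_i\,(c(s_i)-b_i),$$

where $x_i=m_j$ for an open element and $x_i=1$ for a locked one.

Fix a window $j$. Let $A$ be the set of slots $i\le h$ that are not locked in $\sigma_{j-1}$. For $i\in A$, put $g_i=w_i(o_i)-w_i(s_i)$. This is the gain that $o_i$ would offer if it were in the window.

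**Lemma 1** For every outcome,

$$\Phi_j(\sigma_{j-1})-\Phi_{j-1}(\sigma_{j-1})\ \ge\ \eta\Big(a_jf(O)-C-\sum_{i\in A}g_i\Big).$$

**Proof** The function $\varphi(y)=\mathbb Ef(R(\sigma_{j-1},y))$ is concave and nonnegative. Hence

$$\varphi(m_j)-\varphi(m_{j-1})\ge\eta\varphi'(m_j),\qquad \varphi(m_{j-1})\ge\frac{m_{j-1}}{m_j}\varphi(m_j).$$

Together with Formula (2), these inequalities give

$$a_j\varphi(m_j)-a_{j-1}\varphi(m_{j-1})\ge\eta a_j\big(\varphi'(m_j)+\varphi(m_j)\big).$$

The derivative $\varphi'(m_j)$ is the sum of $\mathbb Ef(s_i\mid R_{-i}(\sigma_{j-1},m_j))$ over the open elements. After including the change in cost, we obtain

$$\Phi_j(\sigma_{j-1})-\Phi_{j-1}(\sigma_{j-1})\ge\eta\Big(a_j\varphi(m_j)+\sum_{i\in A}w_i(s_i)\Big). \tag{4}$$

The set $R(\sigma_{j-1},m_j)$ contains every $o_i$ with $i\notin A$. Monotonicity and submodularity therefore yield

$$f(O)\le\varphi(m_j)+\sum_{i\in A}\mathbb Ef\big(o_i\mid R_{-i}(\sigma_{j-1},m_j)\big).$$

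All terms of $C$ are nonnegative, so $a_j\varphi(m_j)+\sum_{i\in A}w_i(o_i)\ge a_jf(O)-C$. Substituting $w_i(s_i)=w_i(o_i)-g_i$ in Formula (4) proves the lemma. ∎

The next lemma shows that the move pays for the loss in Lemma 1. This is where locking is needed.

**Lemma 2** Over the random windows,

$$\mathbb E\big[\Phi_j(\sigma_j)-\Phi_j(\sigma_{j-1})\big]\ \ge\ \eta\,\mathbb E\sum_{i\in A}g_i.$$

**Proof** Let $\Gamma$ be the maximum of zero and all gains in window $j$. Let $\Gamma^{(i)}\le\Gamma$ be the same maximum with the move $(i,o_i)$ excluded. Define

$$z_i=\max\{0,\,g_i-\Gamma^{(i)}\}\ \ (i\in A),\qquad z_i=0\ \ (i\notin A),\qquad Y=\sum_{i\le h} z_i\,\mathbf 1[\tau(o_i)=j].$$

Then

$$\sum_{i\in A}g_i\le k\Gamma+\sum_{i\le h}z_i. \tag{5}$$

With the other slots fixed, the potential equals $x_iw_i(s_i)$ plus a constant. Thus the move increases it by $m_j\Gamma$, and by a further $(1-m_j)w_i(o_i)$ if it locks $o_i$. In the latter case $w_i(o_i)\ge0$, because the move $(i,\bot)$ was available.

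Suppose that the $i$-th term of $Y$ is positive. Then $(i,o_i)$ is the unique best move. Consequently no other term is positive, and $Y=z_i\le\Gamma$. The move $(i,\bot)$ gives $\Gamma^{(i)}\ge-w_i(s_i)$, so we also have $Y\le w_i(o_i)$. Since $m_j\ge k\eta$, in every case

$$\Phi_j(\sigma_j)-\Phi_j(\sigma_{j-1})\ \ge\ m_j\Gamma+(1-m_j)Y\ \ge\ k\eta\,\Gamma+(1-k\eta)Y. \tag{6}$$

It remains to bound $\mathbb EY$. Fix $i$. Run the process with $o_i$ deleted from its window, but still present in the box. Let $z_i^0$ be the value of $z_i$ in this run. It is independent of $\tau(o_i)$.

The element $o_i$ lies in the obstacle of every other position, so $(i,o_i)$ is the only move that can insert it. If the real run performs this move before window $j$, then $z_i=0$. Otherwise the fixed tie-breaking rule makes both runs reach the same state $\sigma_{j-1}$, and $z_i=z_i^0$. Hence $z_i\le z_i^0$ always, with equality when $\tau(o_i)=j$. It follows that

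$$\mathbb E\big[z_i\mathbf 1[\tau(o_i)=j]\big]=\frac{\mathbb Ez_i^0}N\ge\frac{\mathbb Ez_i}N.$$

Finally, $(1-k\eta)/N\ge\eta$ because $(N+k)\eta\le1$. Taking expectations in Formula (6) and applying Formula (5) completes the proof. ∎

**Theorem 1** Algorithm 1 satisfies

$$\mathbb E\,\Phi_N(\sigma_N)\ge(1-e^{-r}-\varepsilon)f(O)-rC.$$

**Proof** We have $\Phi_0(\sigma_0)\ge0$ and $N\eta\le r$. Summing Lemmas 1 and 2 over the windows gives

$$\mathbb E\,\Phi_N(\sigma_N)\ge\eta\sum_{j=1}^Na_j\,f(O)-rC.$$

For $j\ge1$,

$$a_j=\prod_{i=j+1}^N\Big(1-\eta-\frac{\eta}{k+i-1}\Big)\ge(1-\eta)^{N-j}-\eta\ln(1+T).$$

Moreover, $(1-\eta)^N\le e^{-r+k\eta}\le e^{-r}+k\eta$, and $\eta\le k\eta\le1/(1+T)$. Therefore

$$\eta\sum_{j=1}^Na_j\ge1-(1-\eta)^N-\eta\ln(1+T)\ge1-e^{-r}-\varepsilon.\qquad ∎$$

## 5 Streaming Algorithm

We now remove the knowledge of $O$. Each move of Algorithm 1 will lie in a short list that can be computed without $O$ or the offsets.

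### 5.1 Algorithm description

Let $\mathcal Z$ be a family that contains all obstacles of all boxes. Let $L\ge1$ be an upper bound on the length of a $\mathcal Z$-ladder.

A *sieve* for a weight function $v$ maintains a list in decreasing order of $v$, with ties broken by the order of $U$. It inserts each arriving element and then scans the list from the top. An element $u$ is retained if and only if some $Z\in\mathcal Z$ contains all elements retained above $u$ but does not contain $u$.

> **Algorithm 2: Branching exchange**
>
> 1. Throughout the stream, run a sieve for the weight $-c$. Call its list $K$.
> 2. Let $\Sigma_0$ consist of the empty state.
> 3. During window $j$, run a fresh sieve for $v_{j,\sigma,i}$ for every $\sigma\in\Sigma_{j-1}$ and every slot $i$ that is not locked in $\sigma$.
> 4. At the end of window $j$, let $\Sigma_j$ contain all states obtained from some $\sigma\in\Sigma_{j-1}$ in one of three ways: change nothing; empty one unlocked slot; or put an element of the list for $(\sigma,i)$ into slot $i$, either open or locked.
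> 5. After the stream, examine, for every $\sigma\in\Sigma_N$, all feasible sets formed from the elements of $\sigma$ and $K$. Return one of maximum utility.

### 5.2 Analysis

**Lemma 3** After each scan, a sieve holds at most $L$ elements. For every $Z\in\mathcal Z$, it holds the highest-ranked element outside $Z$ that it has seen, if there is one.

**Proof** The retained elements form a $\mathcal Z$-ladder. For the second claim, let $u$ be the highest-ranked element outside $Z$ after an arrival. By induction, $u$ is in the list before the scan. All elements above it belong to $Z$, so it is retained. ∎

**Lemma 4** Suppose that $\mathcal Z_0$-ladders have length at most $d$. Let $\mathcal Z$ consist of the unions of at most $q$ members of $\mathcal Z_0$. Then $\mathcal Z$-ladders have length at most $(q+1)^d$.

**Proof** We prove by induction on $d$ that this holds for the ladders inside any set $V\subseteq U$. Let $u_1,\dots,u_D$ be a $\mathcal Z$-ladder in $V$. Its first $D-1$ elements are covered by at most $q$ sets $Z\in\mathcal Z_0$, none of which contains $u_D$.

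If $d=0$, no such set exists, so $D\le1$. Otherwise, every $\mathcal Z_0$-ladder in $V\cap Z$ can be extended by $u_D$, and so has length at most $d-1$. By induction, each such $Z$ contains at most $(q+1)^{d-1}$ of the elements $u_i$. Thus $D\le1+q(q+1)^{d-1}\le(q+1)^d$. ∎

**Lemma 5** The family $\mathcal Z$ can be chosen with

* (a) $L=2^{k\,d(\mathcal F)}$ for any constraint;
* (b) $L=2k$ for exact quotas;
* (c) $L=(2^k(pk+\ell))^{pk+1}$ for a $p$-matchoid with quotas.

In cases (b) and (c), the sieve test uses only the elements being tested, and its running time depends only on $k,p,\ell$.

**Proof** (a) Apply Lemma 4 to the sets $B(X)$, with $q=2^{k-1}$.

(b) Each set $T_i$ of a box lies in a single group $U_g$. Its obstacle consists of $U\setminus U_g$ and at most $2(k_g-1)$ elements of $U_g$. Let $\mathcal Z$ consist of all sets of this form with $k_g\ge1$. A ladder contains at most $2k_g-1$ elements of such a group and none of any other group. The sieve test is a count.

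(c) Let $\mathcal Z_0$ consist of the groups and of the flats of rank less than $k$ in the individual matroids. For a context $X$, the set $B(X)$ is the union of some groups and of the spans of $X$ in the at most $p(k-1)$ matroids that $X$ meets. Hence every obstacle is a union of at most $q=2^{k-1}(pk+\ell)$ members of $\mathcal Z_0$. Let $\mathcal Z$ consist of all such unions.

Consider a $\mathcal Z_0$-ladder $u_1,\dots,u_d$. For $j\ge2$, the witness for $u_j$ contains $u_1$. It is therefore the group of $u_1$, or a flat of one of the at most $p$ matroids containing $u_1$. The group can serve only once. Between two uses of the same matroid, the rank of the prefix in that matroid strictly increases. At every use this rank lies between $1$ and $k-1$. Thus $d\le2+p(k-1)\le pk+1$, and Lemma 4 gives the bound.

Finally, some member of $\mathcal Z$ contains a set $W$ but not $u$ exactly when $W$ can be split into at most $q$ classes of two kinds. A class either lies in a group not containing $u$, or lies in one matroid, where it has rank less than $k$ and does not span $u$. This can be checked by enumeration with the oracles. ∎

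**Theorem 2** In the model of Section 3, Algorithm 2 makes one pass and holds at most $2(4kL)^{kT}$ elements.

* (i) With $r=1$, it is a weak $(1-1/e-\varepsilon)$-approximation for every constraint and costs of arbitrary sign.
* (ii) For down-closed constraints and nonnegative costs, it is a $(1-e^{-r}-\varepsilon,r)$-approximation for the chosen $r\in(0,1]$.

The memory is $2^{O(Tk\log(2k))}$ for exact quotas and $2^{O(Tpk^2(k+\log(p\ell)))}$ for a $p$-matchoid with quotas. In these two cases, the number of arithmetic operations and oracle calls per element depends only on $k,p,\ell,\varepsilon$.

**Proof** A state has at most $1+k(2L+1)\le4kL$ successors. Together with its sieves, it holds at most $3kL$ elements. The cost sieve holds at most $L+1$ more. This gives the general memory bound, and Lemma 5 gives the two special cases.

Fix $O$, the offsets, and the windows. We claim that the guided state $\sigma_j$ belongs to $\Sigma_j$ for every $j$. Suppose that Algorithm 1 inserts $u\ne\bot$ into slot $i$. The weights $w_i$ and $v_{j,\sigma_{j-1},i}$ differ by a constant on $E_j$. Hence $u$ is the highest-ranked element of $E_j$ outside the obstacle of position $i$. By Lemma 3, it is in the corresponding list. Step 4 includes this move with either mark, as well as emptying a slot and doing nothing. The claim follows by induction.

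(i) Choose $b_i=c(o_i)$, so that $C=0$. Take the elements of $\sigma_N$, and put $o_i$ into every empty slot $i\le h$. The resulting set is feasible by the box invariant.

View this set as a box of singletons, and process the formerly empty slots one at a time. Replace $o_i$ by the cheapest element of $E$ outside the current obstacle of position $i$, breaking ties by the order of $U$. This element costs at most $c(o_i)$, preserves feasibility, and lies in $K$ by Lemma 3.

The final set $S'$ is examined in Step 5. Since $f$ is monotone and $a_N=m_N=1$,

$$f(S')-c(S')\ge\Phi_N(\sigma_N)-c(O).$$

Theorem 1 gives the guarantee.

(ii) Choose $b_i=0$, so that $C=c(O)$. Every outcome of $R(\sigma_N,r)$ is a subset of a feasible set, and is therefore examined in Step 5. The mean utility of these outcomes is $\Phi_N(\sigma_N)$. Theorem 1 again gives the guarantee. ∎

Part (i) also covers curvature. Suppose that $f(\varnothing)=0$, and that $f(u\mid S)\ge(1-\kappa)f(\{u\})$ for all $u\notin S$ and a known $\kappa\in[0,1]$. As in Ref. [1], split off the modular function $\mu(u)=(1-\kappa)f(\{u\})$. Apply the theorem to the revenue $f-\mu$ and the cost $-\mu$. Since $(f-\mu)(O)\le\kappa f(O)$, the result is a $(1-\kappa/e-\varepsilon)$-approximation for $f$.

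## 6 Lower Bounds

### 6.1 Bounded ladder length is necessary

**Theorem 3** Let $\mathcal F$ be down-closed or fixed-size. Any weak approximation that works for costs of arbitrary sign holds at least $d(\mathcal F)/(2k^2)$ elements on some instance with $f=0$.

**Proof** Take a longest ladder $u_1,\dots,u_d$, with witnessing contexts $X_1,\dots,X_d$. Keep at least $d/k$ indices whose contexts have equal size. Join two of these indices $i,j$ if $u_i\in X_j$ or $u_j\in X_i$. The resulting graph has average degree at most $2(k-1)$. By Turán's theorem, it has an independent set of size $D\ge d/(2k^2)$. Renumber that set as $1,\dots,D$, preserving the order.

Instance $j$ consists of $u_1,\dots,u_D$, with $c(u_i)=-2^{-i}$, and the elements of $X_j$, each of cost $-2$. All these instances have the same length.

Since $X_j+u_j$ is feasible, every optimum contains $X_j$. It contains no $u_i$ with $i<j$, because $X_j+u_i$ is infeasible and $\mathcal F$ is down-closed or fixed-size. It must then contain $u_j$, because $2^{-j}>\sum_{j<i\le D}2^{-i}$.

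When $f=0$, a weak approximation is optimal with probability one. This remains true for each fixed order, since each order has positive probability. When $u_1,\dots,u_D$ arrive first, the algorithm has no information about $j$. It must therefore hold all of them. ∎

Consider any class of down-closed or fixed-size constraints with a common bound $k$. Theorems 2 and 3 and Lemma 5(a) show that the following statements are equivalent.

1. The ladder lengths in the class are bounded.
2. Modular functions can be optimized exactly in one pass with bounded memory.
3. For every $\varepsilon>0$, one random-order pass with bounded memory gives a weak $(1-1/e-\varepsilon)$-approximation for costs of arbitrary sign.

### 6.2 Exact quotas require exponential memory

In the hard instance, most groups eventually receive a free element. Revenue matters only in the set $Q$ of groups that never do. There are exponentially many candidates for $Q$, and each needs its own elements.

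Fix an integer $t\ge2$, and put $\theta=1/(4t^3)$ and $q=(4t)^{1/\theta}$. Let $s$ be a positive multiple of $4t^3$, and let $k=qs$. Index the groups by $[s]\times[q]$, so that a word in $[q]^s$ is a set of $s$ groups.

At most $2^sq^{s-\theta s}$ words agree with a given word in at least $\theta s$ positions. Greedy selection therefore gives a family $\mathcal Q$ of $q^{\theta s}/2^s=(2t)^s$ words with

$$|Q\cap Q'|\le\theta s\qquad\text{for distinct }Q,Q'\in\mathcal Q. \tag{7}$$

For every $Q\in\mathcal Q$ and $g\in Q$, create a *regular* element $u_{Q,g}$ in group $g$. Put $O_Q=\{u_{Q,g}:g\in Q\}$. Every group also has one *filler* element.

**Lemma 6** There is a nonnegative monotone submodular function $f$, unaffected by fillers, such that $f(O_Q)=s$ for all $Q\in\mathcal Q$. Moreover, for every $Q\in\mathcal Q$ and every set $S$ with at most one element per group,

$$f(S)\le\frac{2s}t+|S\cap O_Q|+\mathrm{out}_Q(S), \tag{8}$$

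where $\mathrm{out}_Q(S)$ counts the regular elements of $S$ in groups outside $Q$.

**Proof** Let $\chi$ assign a color in $[t]$ to each regular element. Map $u_{Q,g}$ to the point $(g,\chi(u_{Q,g}))$, and write $\chi[S]$ for the image of the regular elements of $S$. Set

$$A_Q=(Q\times[t])\setminus\chi[O_Q],$$

so that $|A_Q|=(t-1)s$. For a set $P$ of points and $J\subseteq\mathcal Q$, define

$$H(P,J)=\Big|P\cup\bigcup_{Q\in J}A_Q\Big|-|J|\Big((t-1)s-\frac st\Big),$$

$$\rho_\chi(P)=\min\Big\{s,\ \min_{|J|<2t}H(P,J)\Big\}.$$

This is a rank function of the type introduced in Ref. [22]. We verify the properties that we need.

By Formula (7), distinct sets $A_Q$ share at most $t\theta s$ points. Thus, for $|J|\le4t$,

$$H(\varnothing,J)\ge\frac{|J|s}t-\binom{|J|}2t\theta s\ge\frac{|J|s}{2t}. \tag{9}$$

Hence $\rho_\chi$ is nonnegative, and it is clearly monotone.

To prove submodularity, take sets $P$ and $P'$. If either has value $s$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain their values. The function $H$ is jointly submodular in its two arguments, since it is a coverage function minus a modular function. Therefore

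$$\rho_\chi(P)+\rho_\chi(P')\ge H(P\cup P',J\cup J')+H(P\cap P',J\cap J').$$

The second term is at least $\rho_\chi(P\cap P')$. The first is at least $\rho_\chi(P\cup P')$. This holds by definition if $|J\cup J'|<2t$, and otherwise the term is at least $s$ by Formula (9).

Let $f(S)=\mathbb E_\chi\,\rho_\chi(\chi[S])$, where the colors are independent and uniform. Composition with an image map and averaging both preserve monotone submodularity.

The set $\chi[O_Q]$ misses $A_Q$ and meets every other $A_{Q'}$ in at most $\theta s$ points. For $|J|<2t$, Formula (9) gives

$$H(\chi[O_Q],J)\ge\frac{|J|s}{2t}+s-|J|\theta s\ge s.$$

Thus $f(O_Q)=s$.

Finally, the choice $J=\{Q\}$ gives $\rho_\chi(P)\le s/t+|P\setminus A_Q|$. An element $u_{Q',g}$ with $g\in Q$ and $Q'\ne Q$ is mapped outside $A_Q$ with probability $1/t$. The set $S$ contains at most $s$ such elements, and Formula (8) follows. ∎

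**Theorem 4** Let $\alpha>\beta-1$. There is a constant $\gamma>0$ such that, for infinitely many $k$, every one-pass random-order $(\alpha,\beta)$-approximation for exact quotas holds at least $2^{\gamma k}$ elements on some instance. The instances have $k$ groups of quota one, costs in $\{0,1\}$, and length $2^{O(k)}$. The bound holds even if $f$ and $c$ are known in advance. In particular, it applies to every weak $\alpha$-approximation with $\alpha>0$.

**Proof** Choose $t\ge2$ with $4/t\le\alpha-\beta+1$, and use the construction above. Regular elements cost one, and fillers cost zero.

Draw $Q$ uniformly from $\mathcal Q$. The stream contains all regular elements, together with the fillers of the groups outside $Q$. Its length does not depend on $Q$. The set $O$ consisting of $O_Q$ and these fillers is feasible, and $f(O)=c(O)=s$.

Every feasible subset $S$ of the stream costs $s+\mathrm{out}_Q(S)$. By Formula (8),

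$$f(S)-c(S)\le\frac{2s}t+|S\cap O_Q|-s. \tag{10}$$

Suppose that the algorithm holds at most $M$ elements. Generate the order by independent uniform arrival times in $[0,1]$, and stop at time $1-1/t$. Let $D$ be the set of groups whose fillers have arrived, and let $W$ be the set of held elements.

Let $\omega$ comprise the algorithm's coins, the times of the regular elements, and, for each group $g$, an independent uniform time in $[0,1-1/t]$ that its filler uses if $g\in D$. Then $\omega$ is independent of $(Q,D)$, and $W$ is a function of $(D,\omega)$.

Let $\nu(D)=(1-1/t)^{|D|}\,t^{-(k-|D|)}$. This is a probability distribution on the sets of groups, and $\Pr[D\mid Q]\le t^s\nu(D)$. The sets $O_Q$ are pairwise disjoint, so

$$\mathbb E|W\cap O_Q|\le\frac{t^s}{|\mathcal Q|}\;\mathbb E_\omega\sum_D\nu(D)\sum_{Q'\in\mathcal Q}|W(D,\omega)\cap O_{Q'}|\le M2^{-s}. \tag{11}$$

In expectation, $s/t$ elements of $O_Q$ arrive after the stopping time. Hence $\mathbb E|S\cap O_Q|\le s/t+M2^{-s}$. Formulas (1) and (10) now imply

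$$(\alpha-\beta+1)s\le\frac{3s}t+M2^{-s}.$$

Therefore $M\ge2^ss/t\ge2^{k/q}$. ∎

The same bound holds for weak approximations with $\alpha>0$ under upper quotas, if negative costs are allowed. Subtract one from every cost. The benchmark becomes $\alpha s+k-s$. By Formula (8), every feasible set has utility at most $2s/t+|S\cap O_Q|+k-s$, and the rest of the proof is unchanged.

The bound also holds for an arbitrary memory of $M$ bits, provided that the output always consists of stream elements. Replace each regular element by two interchangeable copies, and put one uniformly chosen copy in the stream. For fixed $(D,\omega)$, let $W$ be the set of early regular elements whose copy is determined by the memory state at the stopping time. No other early regular element can safely be output. A state that determines $|W|$ copies has probability at most $2^{-|W|}$. Thus $\mathbb E|W|$ is at most the entropy of the state, which is at most $M$. Formula (11) follows as before.

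### 6.3 The revenue coefficient is optimal

For completeness, we add costs to the standard hidden-optimum argument [6, 17, 24].

**Theorem 5** Let $r\in(0,1]$ and $n\ge k\ge2$, and consider the constraint $|S|\le k$ or $|S|=k$. If a one-pass random-order $(\alpha,r)$-approximation for nonnegative costs holds at most $M$ elements and queries only held elements, then

$$\alpha\le1-e^{-r}+\frac1{2k}+\frac{Mk^2}n.$$

**Proof** Choose a uniformly random $k$-set $O\subseteq E$. Give every element cost $e^{-r}/k$, and let

$$f(S)=1-\Big(1-\frac1k\Big)^{|S\setminus O|}\Big(1-\frac{|S\cap O|}k\Big).$$

This is a coverage function. The elements of $O$ partition a probability space into $k$ equal events, and every other element is an independent event of probability $1/k$. We have $f(O)=1$ and $c(O)=e^{-r}$.

On sets with $|S\cap O|\le1$, the function agrees with $f_0(S)=1-(1-1/k)^{|S|}$. The run on $f_0$ is independent of $O$, and at most $nM$ pairs of elements are ever held together. The probability that one of these pairs lies in $O$ is at most $Mk^2/n$.

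Outside this event, the runs on $f$ and $f_0$ coincide. Writing $y=|S|/k$, the output then has utility at most

$$1-e^{-y}-ye^{-r}+\frac1{2k}\le1-e^{-r}-re^{-r}+\frac1{2k}.$$

The right-hand side is nonnegative, and the utility never exceeds one. Comparing the expected utility with $\alpha-re^{-r}$ proves the claim. ∎

## 7 Conclusion

One random-order pass attains the weak ratio $1-1/e-\varepsilon$, with memory independent of the stream length, for every known constraint of bounded rank and bounded ladder length. For down-closed and fixed-size constraints with signed costs, the ladder condition is necessary. Under exact quotas, no positive constant weak ratio is possible with memory subexponential in $k$, while $2^{O_\varepsilon(k\log k)}$ elements come within $\varepsilon$ of the optimal constant.

A logarithmic gap remains between these two exponents, and our memory bound for matchoids may be far from tight. The exponential lower bound needs exact quotas or negative costs. It does not decide whether near-linear memory suffices for $1-1/e$ over the independent sets of one matroid, a question raised in Ref. [11].

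## References

[1] M. Sviridenko, J. Vondrák, and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, vol. 42, no. 4, pp. 1197–1218, 2017.

[2] M. Feldman, Guess free maximization of submodular and linear sums, *Algorithmica*, vol. 83, no. 3, pp. 853–878, 2021.

[3] Q. Gong, K. Meng, R. Yang, and Z. Zhang, A note on maximizing regularized submodular functions under streaming, *Tsinghua Sci. Technol.*, vol. 28, no. 6, pp. 1023–1029, 2023.

[4] Y. Wang, F. Fabbri, and M. Mathioudakis, Fair and representative subset selection from data streams, in *Proc. Web Conference*, 2021, pp. 1340–1350.

[5] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications, in *Proc. ICML*, 2019, pp. 2634–2643.

[6] K. Bodek and M. Feldman, Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case, in *Proc. ESA*, 2022.

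[7] E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi, Regularized submodular maximization at scale, in *Proc. ICML*, 2021, pp. 5356–5366.

[8] S. M. Nikolakaki, A. Ene, and E. Terzi, An efficient framework for balancing submodularity and cost, arXiv:2002.07782, 2020.

[9] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, *J. ACM*, 2023.

[10] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, Streaming submodular maximization under matroid constraints, in *Proc. ICALP*, 2022, pp. 59:1–59:20.

[11] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

[12] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, Submodular maximization subject to matroid intersection on the fly, in *Proc. ESA*, 2022.

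[13] M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos, and J. Tarnawski, Fairness in streaming submodular maximization over a matroid constraint, arXiv:2305.15118, 2023.

[14] C.-C. Huang and J. Ward, FPT-algorithms for the ℓ-matchoid problem with a coverage objective, *SIAM J. Discrete Math.*, 2023.

[15] S. Agrawal, M. Shadravan, and C. Stein, Submodular secretary problem with shortlists, in *Proc. ITCS*, 2019, pp. 1:1–1:19.

[16] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao, Cardinality constrained submodular maximization for random streams, in *Proc. NeurIPS*, 2021, pp. 6491–6502.

[17] A. McGregor and H. T. Vu, Better streaming algorithms for the maximum coverage problem, *Theory Comput. Syst.*, 2019.

[18] N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar, Semi-streaming algorithms for submodular maximization under random arrival order, arXiv:2605.14296, 2026.

[19] V. Aggarwal, Submodular maximization over p-systems in one random pass, arXiv:2612.12415, 2026.

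[20] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, A Poisson process for submodular maximization, arXiv:2605.03071, 2026.

[21] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk, Progressive algorithms for domination and independence, in *Proc. STACS*, 2019.

[22] M.-F. Balcan and N. J. A. Harvey, Submodular functions: Learnability, structure, and optimization, *SIAM J. Comput.*, 2018.

[23] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[24] G. L. Nemhauser and L. A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.*, vol. 3, no. 3, pp. 177–188, 1978.
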